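\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\pair}[2]{\langle{#1},{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\XX}{\mathcal X}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\idom}{\operatorname{int}\operatorname{dom}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
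\newtheorem{condition}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily Rigid Bregman Distances and a Characterization of Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithms with variable Bregman distances require each distance to be
dominated by a multiple of the preceding one. We ask whether this leaves any
room for variation. Call a Legendre function rigid if the only Bregman
distances it dominates are multiples of its own. Such functions exist on every
reflexive real Banach space of dimension at least two. Our main result is
that, for $2\leq k\leq+\infty$, a separable reflexive space carries one of
class $C^k$ if and only if it has an equivalent $C^k$ norm and is not
isomorphic to a Hilbert space. On $L^4$ there is a real analytic one. For
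these kernels, variable quasi-Bregman monotonicity reduces to its fixed
distance form and relative smoothness is trivial.
\end{abstract}

\section{Introduction}

Variable metric quasi-Fej\'er sequences \cite{CV13} and Bregman monotone
sequences \cite{BBC03} were given a common generalization in \cite{Ng16}.
There, iteration $n$ uses the Bregman distance of a kernel $f_n$ on a
reflexive Banach space, and successive kernels are linked by
\begin{equation}
\label{e:chain}
(\forall n\in\NN)\quad(1+\eta_n)f_n\succcurlyeq f_{n+1},
\quad\text{where}\quad(\eta_n)_{n\in\NN}\in\ell^1_+(\NN).
\end{equation}
Here $g_1\succcurlyeq g_2$ means that the Bregman distance of $g_1$ dominates
that of $g_2$. On an open convex set this is the convexity of $g_1-g_2$, an
ordering which goes back to Moreau \cite{Mo65}. Conditions of this type also
underlie the splitting methods of \cite{BC21,Ng17}. If $f_0$ is the energy of
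a Hilbert space, \eqref{e:chain} has many solutions. We ask whether an
arbitrary kernel $f_0$ can be varied under \eqref{e:chain} otherwise than by
rescaling and, if not, whether smoothness of $f_0$ is a remedy. The following
terminology makes the question precise.

\begin{definition}
Let $\XX$ be a reflexive real Banach space and let $f\in\Gamma_0(\XX)$ be
G\^ateaux differentiable on $\idom f\neq\varnothing$, with Bregman distance
\begin{equation}
(\forall x\in\XX)(\forall x'\in\idom f)\quad
D^f(x,x')=f(x)-f(x')-\pair{x-x'}{\nabla f(x')}.
\end{equation}
Let $\Omega$ be a nonempty open convex subset of $\dom f$. The set of
\emph{summands} of $f$ on $\Omega$ is
\begin{equation}
\cS(f,\Omega)=\menge{u\colon\Omega\to\RR}
{u\text{ is continuous, and }u\text{ and }f-u\text{ are convex on }\Omega}.
\end{equation}
We say that $f$ is \emph{rigid on} $\Omega$ if, for every
$u\in\cS(f,\Omega)$, there exists $c\in\RR$ such that $u-cf$ is affine on
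$\Omega$. It is \emph{rigid} if it is rigid on $\idom f$.
\end{definition}

If $f_0$ is rigid, all the distances in \eqref{e:chain} are proportional. If
$f$ is not rigid, a suitable summand $u$ yields nonproportional distances
through $f_n=f+2^{-n}u$.

Rigid functions span the extreme rays of the cone of convex functions modulo
affine ones. In $\RR^d$, $d\geq2$, Johansen \cite{Jo74} and Bronshtein
\cite{Br78} proved by polyhedral constructions that extremal convex functions
are dense. Likewise, most convex bodies in dimension at least three are
indecomposable, and they are also strictly convex with $C^1$ boundary
\cite{Sc14}. A second continuous derivative is the classical obstruction: a
small bump can be added or subtracted wherever the Hessian is positive
definite (compare \cite{Sa72}). We know of no earlier example, in any space,
of a strictly convex extremal function of class $C^2$.

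We show that this obstruction is a feature of Hilbert spaces only. In a
Hilbert space no Legendre function of class $C^2$ is rigid
(Proposition~\ref{p:hilbert}), and continuity of the Hessian cannot be dropped
(Example~\ref{ex:pompeiu}). In every separable reflexive space which is not
isomorphic to a Hilbert space, rigid Legendre functions exist in each class
$C^k$, $2\leq k\leq+\infty$, that contains a Legendre function at all
(Theorem~\ref{t:main}), and they can even be real analytic
(Corollary~\ref{c:Lp}). These smooth examples come from Baire's theorem. They
approximate the usual kernels such as $\|\cdot\|_p^p$, which are not rigid
themselves.

Section~\ref{s:2} constructs rigid Legendre functions in arbitrary reflexive
spaces and treats the Hilbertian case. Section~\ref{s:3} contains the main
theorem. Consequences for variable Bregman algorithms and for relative
smoothness are drawn in Section~\ref{s:4}.

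\medskip
\noindent{\bf Notation and background.}
Throughout, $\XX\neq\{0\}$. We write $\Gamma_0(\XX)$ for the proper lower
semicontinuous convex functions on $\XX$, $\ell_+^1(\NN)$ for the nonnegative
summable sequences, and $t_+=\max\{t,0\}$. The classes $C^k$ are understood in
the Fr\'echet sense, and away from the origin in the case of norms. We set
$\partial_bf=\pair{b}{\nabla f(\cdot)}$, we regard $f''(x)$ as a bilinear
form, and we set $f''(x)[v]=f''(x)(v,v)$. A function $f$ is supercoercive if
$f(x)/\|x\|\to+\infty$ as $\|x\|\to+\infty$. It is uniformly convex on bounded
sets if $f(x)+f(x')-2f((x+x')/2)$ has a strictly positive lower bound whenever
$x$ and $x'$ are bounded and $\|x-x'\|$ is bounded away from $0$.

Let $\XX$ be reflexive. By \cite[Section~5]{BBC01}, $f\in\Gamma_0(\XX)$ is a
\emph{Legendre function} if and only if $\dom f$ and $\dom f^*$ have nonempty
interiors and $\partial f$ and $\partial f^*$ are at most single-valued. In
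this case $f^*$ is Legendre, $f$ is strictly convex on
$\idom f=\dom\partial f$, and $\nabla f\colon\idom f\to\idom f^*$ is a
bijection with inverse $\nabla f^*$. If $y=\nabla f(x)$ and $y'=\nabla f(x')$,
Fenchel's identity gives
\begin{equation}
\label{e:dual}
D^f(x,x')=D^{f^*}(y',y)\quad\text{and}\quad
D^f(x+a,x)=\sup_{z\in\XX^*}\big(\pair{a}{z}-D^{f^*}(y+z,y)\big).
\end{equation}

\section{Rigid Legendre functions}
\label{s:2}

Everything we need to know about summands comes from one inequality.

\begin{lemma}
\label{l:basic}
Let $\XX$ be a reflexive real Banach space, let $f\in\Gamma_0(\XX)$ be
G\^ateaux differentiable on a nonempty open convex set
$\Omega\subset\dom f$, and let $u\in\cS(f,\Omega)$. Then the following hold:
\begin{enumerate}
\item $u$ is G\^ateaux differentiable and, whenever $x$, $x'$, and $x+a$ are
in $\Omega$,
\begin{equation}
\label{e:basic}
\pair{a}{\nabla u(x')-\nabla u(x)}\leq D^f(x+a,x)+D^f(x,x').
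\end{equation}
\item Suppose that $f$ is of class $C^2$ on $\Omega$. Then $\nabla u$ is
locally Lipschitz continuous and, for every $x\in\Omega$ and all
$a,v\in\XX$,
\begin{equation}
\label{e:cs}
\varlimsup_{t\to0}\frac{|\partial_au(x+tv)-\partial_au(x)|}{|t|}
\leq\sqrt{f''(x)[a]\,f''(x)[v]}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i): The directional derivatives of $u$ and $f-u$ at a point are continuous
and sublinear, and their sum is linear. Hence both are linear, and
$0\leq D^u\leq D^f$. The left-hand side of \eqref{e:basic} equals
$D^u(x+a,x)+D^u(x,x')-D^u(x+a,x')$.

(ii): Since $f''$ is locally bounded, the first claim follows by taking the
supremum over $\|a\|=\|x'-x\|$ in \eqref{e:basic}. Next, let
$\lambda\in\RPP$, take $x'=x+tv$, and replace $a$ by $\pm\lambda ta$. This
bounds the left-hand side of \eqref{e:cs} by
$(\lambda f''(x)[a]+\lambda^{-1}f''(x)[v])/2$. It remains to take the infimum
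over $\lambda$.
\end{proof}

\begin{definition}
Let $\XX$ be a reflexive real Banach space, let $f\in\Gamma_0(\XX)$ be a
Legendre function, and set $W=\idom f^*$. For $u\in\cS(f,\idom f)$, set
$V_u=\nabla u\circ\nabla f^*\colon W\to\XX^*$. A vector $a\in\XX$ is
\emph{locked} if, for every such $u$ and all $y,y'\in W$,
\begin{equation}
\pair{a}{y}=\pair{a}{y'}\quad\Rightarrow\quad
\pair{a}{V_u(y)}=\pair{a}{V_u(y')}.
\end{equation}
\end{definition}

In item (iii) below, three locked directions play the role that triangles have
in the theory of indecomposable polytopes \cite{Sh63}.

\begin{proposition}
\label{p:lock}
Let $\XX$ be a reflexive real Banach space, let $f\in\Gamma_0(\XX)$ be a
Legendre function, let $u\in\cS(f,\idom f)$, and let $a\in\XX$. Then the
following hold:
\begin{enumerate}
\item $\pair{a}{V_u(\cdot)}$ is continuous on $W$.
\item Let $y,y'\in W$ and suppose that
\begin{equation}
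\label{e:flat}
\varrho(t)=\sup_{x\in\nabla f^*([y,y'])}D^f(x+ta,x)=o(t^2)
\quad\text{as}\quad t\downarrow0.
\end{equation}
Then $\pair{a}{V_u(y)}=\pair{a}{V_u(y')}$.
\item Suppose that $\dim\XX\geq2$, let $E\subset\XX\smallsetminus\{0\}$ have
dense span, and let $e_0\in E$. Suppose that every $e\in E$ is locked and that
$e_0+e$ is locked for every $e\in E\smallsetminus\RR e_0$. Then $f$ is rigid.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Let $y\in W$ and $x=\nabla f^*(y)$. Since $f^*$ is continuous at $y$,
\eqref{e:basic} and \eqref{e:dual} give, for small $t>0$,
$\varlimsup_{y'\to y}\pair{\pm a}{V_u(y')-V_u(y)}\leq D^f(x\pm ta,x)/t$. The
right-hand side tends to $0$ with $t$.

(ii): Let $L\in\RPP$, let $N$ be a large integer, and set $t=L/N$ and
$x_j=\nabla f^*(y+j(y'-y)/N)$ for $0\leq j\leq N$. Since
$\varrho(2t)<+\infty$, we have $x_j+ta\in\idom f$. By \eqref{e:basic},
\[
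t\pair{a}{\nabla u(x_{j+1})-\nabla u(x_j)}
\leq\varrho(t)+D^f(x_j,x_{j+1})
\leq\varrho(t)+\pair{x_{j+1}-x_j}{y'-y}/N.
\]
Summing over $j$ yields
\[
\pair{a}{V_u(y')-V_u(y)}\leq L\varrho(t)/t^2
+\pair{\nabla f^*(y')-\nabla f^*(y)}{y'-y}/L.
\]
Let $N\to+\infty$, then $L\to+\infty$, and finally exchange $y$ and $y'$.

(iii): If $a\neq0$ is locked, then
$\pair{a}{V_u(y)}=\phi_a(\pair{a}{y})$ for some function $\phi_a$ on an open
interval, which is continuous by (i). Let $e\in E\smallsetminus\RR e_0$; this
set is nonempty. The image of $W$ under
$y\mapsto(\pair{e_0}{y},\pair{e}{y})$ is an open convex subset of $\RR^2$ on
which $\phi_{e_0}(s)+\phi_e(t)=\phi_{e_0+e}(s+t)$. Applying
$\partial_s\partial_t$ in the sense of distributions, we see that
$\phi_{e_0+e}$ is affine. Hence $\phi_{e_0}$ and $\phi_e$ are affine with a
common slope $c$. As the slope of $\phi_{e_0}$, this number does not depend on
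$e$. Thus $y\mapsto\pair{e}{V_u(y)-cy}$ is constant for every $e\in E$, and
therefore $\nabla u-c\nabla f$ is constant.
\end{proof}

A single perturbation of the conjugate now makes every Legendre function
rigid.

\begin{theorem}
\label{t:all}
Let $\XX$ be a reflexive real Banach space such that $\dim\XX\geq2$. Then
there exists a $1$-Lipschitz G\^ateaux differentiable convex function
$\Phi\colon\XX^*\to\left[0,+\infty\right[$ such that, for every Legendre
function $h\in\Gamma_0(\XX)$ and every $\varepsilon\in\RPP$,
$f=(h^*+\varepsilon\Phi)^*$ is a rigid Legendre function. In particular, $\XX$
carries a real-valued rigid Legendre function, which can be chosen with a
$1$-Lipschitz gradient if $\XX$ is a Hilbert space.
\end{theorem}

\begin{proof}
Being reflexive, $\XX^*$ admits a bounded linear injection into a space
$c_0(\Gamma)$ \cite{Li66}. Its nonzero coordinate functionals and their
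opposites form a bounded set $E=-E\subset\XX$ with dense span such that, for
every $y\in\XX^*$ and $\delta\in\RPP$, only finitely many $e\in E$ satisfy
$\pair{e}{y}>\delta$. Fix $e_0\in E$. For $b\in\{0,e_0,-e_0\}$ and
$r\in\mathbb Q$ such that
$O_{b,r}=\menge{y\in\XX^*}{\pair{b}{y}<r}\neq\varnothing$, set
\begin{equation}
\phi_{b,r}(y)=\frac{1}{r-\pair{b}{y}}
+\sum_{e\in E}\big(\pair{b+e}{y}-r\big)_+^{3/2}
\quad\text{if}\quad y\in O_{b,r},
\end{equation}
and $\phi_{b,r}(y)=+\infty$ otherwise. The sum is locally finite on $O_{b,r}$.
Hence $\phi_{b,r}$ is in $\Gamma_0(\XX^*)$ and it is of class $C^1$ on its
open domain. For an integer $m\geq1$, its greatest $m$-Lipschitz minorant is
the nonnegative convex function
$\phi_{b,r,m}\colon y\mapsto\min_z(\phi_{b,r}(z)+m\|y-z\|)$, the minimum being
attained by reflexivity. If $z$ is a minimizer, then
$\partial\phi_{b,r,m}(y)\subset\partial\phi_{b,r}(z)$, so that $\phi_{b,r,m}$
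is G\^ateaux differentiable. Choose weights $\omega_{b,r,m}>0$ such that
$\sum\omega_{b,r,m}(m+\phi_{b,r,m}(0))\leq1$. Then
$\Phi=\sum\omega_{b,r,m}\phi_{b,r,m}$ is nonnegative, convex, $1$-Lipschitz,
and G\^ateaux differentiable.

The operator $\partial f^*=\partial h^*+\varepsilon\nabla\Phi$ is at most
single-valued and strictly monotone, hence injective. Moreover,
$\dom f^*=\dom h^*$ and $f\leq h$. Thus $f$ is Legendre.

Let $b\in\{0,e_0,-e_0\}$, let $e\in E$, and suppose that $a=b+e\neq0$. We show
that $a$ is locked. First, let $\Sigma\subset W$ be a segment on which
$\pair{a}{\cdot}$ is a constant $r\in\mathbb Q$ and $\pair{e}{\cdot}>0$. Then
$\Sigma\subset O_{b,r}$. Since $\tau_+^{3/2}\geq t\tau-t^3$ for $t\geq0$, the
term of index $e$ gives, for all $y\in\Sigma$, $z\in\XX^*$, and $t\in[0,1]$,
\[
\phi_{b,r}(y+z)\geq\phi_{b,r}(y)+\pair{\nabla\phi_{b,r}(y)+ta}{z}-t^3.
\]
Take $m\geq\|a\|+\max_\Sigma\|\nabla\phi_{b,r}\|$. The right-hand side is then
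$m$-Lipschitz in $z$, so it also minorizes $\phi_{b,r,m}(y+z)$. The case $t=0$
shows that $\phi_{b,r,m}$ and $\phi_{b,r}$ have the same value and gradient at
$y$. Hence $D^{f^*}(y+z,y)\geq\lambda(t\pair{a}{z}-t^3)$, where
$\lambda=\varepsilon\omega_{b,r,m}$. By \eqref{e:dual},
$D^f(x+\lambda ta,x)\leq\lambda t^3$ for every $x\in\nabla f^*(\Sigma)$.
Proposition~\ref{p:lock}(ii) therefore implies that every
$\pair{a}{V_u(\cdot)}$ is constant on $\Sigma$. Replacing $(b,e)$ by
$(-b,-e)$, we reach the same conclusion when $\pair{e}{\cdot}<0$ on $\Sigma$.

An arbitrary segment of $W$ on which $\pair{a}{\cdot}$ is constant is the
union of at most two segments on which $\pair{e}{\cdot}$ does not change sign.
Each of these has arbitrarily small translates of the kind just treated. By
Proposition~\ref{p:lock}(i), $a$ is locked, and
Proposition~\ref{p:lock}(iii) shows that $f$ is rigid.

Finally, $\XX$ has an equivalent smooth and strictly convex norm
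\cite{As67,Li66}, for which $h=\|\cdot\|^2/2$ is Legendre. Then $f\leq h$ is
real-valued. For a Hilbertian norm, $f^*$ is $1$-strongly convex and
$\nabla f$ is therefore $1$-Lipschitz.
\end{proof}

\begin{remark}
No Legendre function on $\RR$ is rigid. Indeed, for $x_0\in\idom f$, the
function which equals $0$ to the left of $x_0$ and $D^f(\cdot,x_0)$ to its
right is a summand.
\end{remark}

We next determine how smooth a rigid Legendre function can be in a Hilbert
space. The point $y_1$ in the next proof is a point of Lipschitz smoothness of
$f^*$; the existence of such points is due to Fabian \cite{Fa85}.

\begin{proposition}
\label{p:hilbert}
Let $\XX$ be isomorphic to a real Hilbert space and let $f\in\Gamma_0(\XX)$ be
a Legendre function of class $C^2$ on $\idom f$. Then $f$ is not rigid.
\end{proposition}

\begin{proof}
We may assume that $\XX=\XX^*$ is a Hilbert space. Let $B\subset\idom f^*$ be
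a closed ball, with center $y_0$ and radius $\rho>0$, on which $f^*$ is
bounded, and take $M$ such that $M\rho^2>\sup f^*(B)-\inf f^*(B)+\rho$. By
Stegall's variational principle \cite{St78}, a bounded continuous function on
$B$ attains its maximum after the addition of a suitable linear form of
arbitrarily small norm. Thus, for some $p$ with $\|p\|\leq1$, the function
$f^*-M\|\cdot-y_0\|^2+\pair{p}{\cdot}$ has a maximizer $y_1$ over $B$. The
choice of $M$ places $y_1$ in the interior of $B$. Hence
$D^{f^*}(y_1+z,y_1)\leq M\|z\|^2$ for small $z$.

Set $x_1=\nabla f^*(y_1)$. By \eqref{e:dual},
$D^f(x_1+a,x_1)\geq\|a\|^2/(4M)$ for small $a$. Since $f''$ is continuous,
$f''(x)[\cdot]\geq\|\cdot\|^2/(4M)$ for every $x$ in a ball centered at $x_1$.
Let $\chi\neq0$ be a smooth radial bump supported in a smaller concentric
ball. For small $\varepsilon>0$, $u=f/2+\varepsilon\chi$ is a summand of $f$.
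If $u-cf$ were affine, strict convexity of $f$ outside the support of $\chi$
would force $c=1/2$, and $\chi$ would be affine, which is absurd.
\end{proof}

Mere existence and boundedness of the Hessian are not sufficient. Our example
rests on Pompeiu's construction of derivatives with a dense set of zeros
\cite{Po07}.

\begin{example}
\label{ex:pompeiu}
Let $d\geq2$, let $(e_i)_{1\leq i\leq d}$ be the canonical basis of $\RR^d$,
set $A=\{e_1,\ldots,e_d,e_1+e_2,\ldots,e_1+e_d\}$, and let $(r_j)_{j\in\NN}$
be an enumeration of $\mathbb Q$. Set $\omega_j=2^{-j}(1+|r_j|)^{-2}$ and
define $f\in\Gamma_0(\RR^d)$ by
\begin{equation}
f^*(y)=\frac{\|y\|^2}{2}+\sum_{a\in A}s(\pair{a}{y}),\quad\text{where}\quad
s(t)=\sum_{j\in\NN}\omega_j|t-r_j|^{3/2}.
\end{equation}
Then $f$ is a rigid Legendre function, and $\nabla f$ is $1$-Lipschitz and
differentiable at every point of $\RR^d$.
\end{example}

\begin{proof}
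Since $f^*$ is real-valued, $C^1$, and $1$-strongly convex, $f$ is a
real-valued Legendre function with a $1$-Lipschitz gradient. If $a\in A$ and
$\pair{a}{y}=r_j$, then $D^{f^*}(y+z,y)\geq\omega_j|\pair{a}{z}|^{3/2}$. By
\eqref{e:dual}, condition \eqref{e:flat} holds for every segment of this
hyperplane. Proposition~\ref{p:lock} now shows that every $a\in A$ is locked
and that $f$ is rigid.

We have $s'=(3/2)\sum_j\omega_j\pi(\cdot-r_j)$, where
$\pi(t)=\operatorname{sign}(t)|t|^{1/2}$. With the convention
$0^{-1/2}=+\infty$, the difference quotients of $\pi$ at $t$ lie in
$[0,2|t|^{-1/2}]$ and tend to $|t|^{-1/2}/2$. Use dominated convergence if
$\sum_j\omega_j|t-r_j|^{-1/2}<+\infty$, and Fatou's lemma otherwise. It
follows that $s'$ has a derivative $s''(t)\in[0,+\infty]$ at every $t$.

Fix $x$, let $x'\to x$, and set $y=\nabla f(x)$ and $y'=\nabla f(x')$. Then
\[
y'-y=R(x'-x),\quad\text{where}\quad
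R=\Big(\mathrm{Id}+\sum_{a\in A}q_a\,a\otimes a\Big)^{-1}
\]
and $q_a$ is the difference quotient of $s'$ between $\pair{a}{y}$ and
$\pair{a}{y'}$. If these two numbers coincide, $q_a$ is arbitrary and we take
$q_a=\min\{s''(\pair{a}{y}),\|x'-x\|^{-1}\}$. Thus
$q_a\to\bar q_a=s''(\pair{a}{y})$. It suffices to show that $R$ converges. For
$v\in\RR^d$, the vector $w=Rv$ satisfies
$\|w\|^2+\sum_aq_a\pair{a}{w}^2\leq\|v\|^2$. Each of its cluster points
$\bar w$ therefore lies in $Z=\menge{a\in A}{\bar q_a=+\infty}^\perp$ and
satisfies
\[
(\forall z\in Z)\quad\pair{\bar w}{z}
+\sum_{\bar q_a<+\infty}\bar q_a\pair{a}{\bar w}\pair{a}{z}=\pair{v}{z}.
\]
This system has a unique solution in $Z$, so $Rv$ converges.
\end{proof}

\section{Smooth rigid Legendre functions}
\label{s:3}

In Section~\ref{s:2}, the second derivative of $f$ in a fixed direction
vanishes on a dense set, which a strictly convex $C^2$ function cannot afford.
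A different mechanism is needed. We extend $f$ to a convex function on
$\XX\times\RR$ whose Hessian almost vanishes along a rotating field of
directions. Outside Hilbert spaces, the additional variable can be placed
inside $\XX$ at an arbitrarily small cost in every derivative. The following
setting covers all smoothness classes at once.

\begin{condition}
\label{cd:1}
$\XX$ is a separable reflexive real Banach space which is not isomorphic to a
Hilbert space, $(b_j)_{j\in\NN}$ is a sequence in $\XX$ with dense span, and
$\cE$ is a Fr\'echet space of $C^2$ functions from $\XX$ to $\RR$ which are
bounded on bounded sets. In addition:
\begin{enumerate}
\item $\cE$ is an algebra with continuous multiplication, it contains the
constants and $\XX^*$, and the inclusion $\XX^*\to\cE$ is continuous.
\item Convergence in $\cE$ implies uniform convergence of the functions on
bounded sets, and of their first two derivatives on compact sets.
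\item $\cA$ is the subalgebra of $\cE$ generated by the constants, $\XX^*$,
and a nonempty family of nonnegative coercive convex functions, and
$(\forall j\in\NN)$ $\partial_{b_j}\cA\subset\cA$.
\end{enumerate}
We denote by $\XX_0$ the set of rational linear combinations of
$(b_j)_{j\in\NN}$, and by $\cK$ the closure in $\cE$ of the set of convex
functions in $\cA$.
\end{condition}

\begin{lemma}
\label{l:dom}
Suppose that Condition~\ref{cd:1} holds and let $\mathcal W$ be a finite
subset of $\cA$. Then there exists a convex function $g\in\cA$ such that
$g\geq1$ and
\begin{equation}
\label{e:dom}
(\forall w\in\mathcal W)(\forall x\in\XX)(\forall v\in\XX)\quad
|w''(x)[v]|+|\partial_vw(x)|^2\leq g''(x)[v].
\end{equation}
\end{lemma}

\begin{proof}
The elements of $\mathcal W$ are polynomials in finitely many generators
$g_i$, each of which is either linear, or convex and nonnegative. Set
$\kappa=1+\sum_i(1+g_i)^2$. Then
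$\kappa''[v]\geq\sum_i(|\partial_vg_i|^2+g_i''[v])$, and every polynomial in
the $g_i$ is bounded in absolute value by a multiple of a power of $\kappa$.
By the chain rule, there exist $C\geq1$ and $N\in\NN$ such that the left-hand
side of \eqref{e:dom} is at most $C\kappa^N\kappa''[v]$. Take
$g=C\kappa^{N+1}$.
\end{proof}

The geometry of $\XX$ enters through the next lemma.

\begin{lemma}
\label{l:null}
Let $\XX$ be a real Banach space which is not isomorphic to a Hilbert space,
let $G\colon\XX\to\RR$ be convex and of class $C^2$, let $\Delta\subset\XX$ be
compact, let $Y$ be a finite-dimensional subspace of $\XX$, and let
$\sigma,\mu\in\RPP$. Then there exist $e\in\XX$ and $z\in\XX^*$ such that
\begin{equation}
\label{e:null}
z|_Y=0,\quad\|z\|\leq\mu,\quad\pair{e}{z}=1,\quad\text{and}\quad
(\forall x\in\Delta)\;\;G''(x)[e]\leq\sigma.
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ be a bounded projector with kernel $Y$. Its range $Z$ is not
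isomorphic to a Hilbert space. Set $\varepsilon=\sigma\mu^2/(2\|P\|^2)$ and
choose $x_1,\ldots,x_m$ in $\Delta$ such that $(G''(x_i))_{1\leq i\leq m}$ is
an $\varepsilon$-net of $G''(\Delta)$. The bounded positive semidefinite form
$\sum_iG''(x_i)$ does not define an equivalent norm on $Z$. Hence there is a
unit vector $v\in Z$ such that $\sum_iG''(x_i)[v]\leq\varepsilon$, and then
$G''(x)[v]\leq2\varepsilon$ for every $x\in\Delta$. Take $v^*\in\XX^*$ such
that $\|v^*\|=\pair{v}{v^*}=1$, and set $e=\|P\|v/\mu$ and
$z=\mu\,v^*\circ P/\|P\|$.
\end{proof}

Rigidity will be detected by contour integrals. Let $f\colon\XX\to\RR$ be
convex and of class $C^2$, let $u\in\cS(f,\Omega)$, let $b\in\XX$, and let
$\Delta\subset\Omega$ be an oriented triangle, possibly degenerate, with
piecewise affine boundary loop $\gamma\colon[0,3]\to\Delta$. We set
\begin{equation}
I_{b,\Delta}(f,u)=\oint_\gamma\partial_bu\;d(\partial_bf)
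=\int_0^3\partial_bu(\gamma(t))\,f''(\gamma(t))\big(b,\gamma'(t)\big)\,dt.
\end{equation}
This number does not change when a continuous affine function is added to $u$.
By Lemma~\ref{l:basic}(ii), it depends continuously on $b$ and on the vertices
of $\Delta$, and it equals $-\oint_\gamma\partial_bf\;d(\partial_bu)$.

\begin{proposition}
\label{p:key}
Suppose that Condition~\ref{cd:1} holds, let $\Omega\subset\XX$ be an open
ball, let $\Delta\subset\Omega$ be an oriented triangle, let $b\in\XX_0$, let
$\varepsilon\in\RPP$, and set
\begin{equation}
\mathcal G=\menge{f\in\cK}{(\forall u\in\cS(f,\Omega))\;\;
|I_{b,\Delta}(f,u)|<\varepsilon}.
\end{equation}
Then the following hold:
\begin{enumerate}
\item $\mathcal G$ is open in $\cK$.
\item $\mathcal G$ is dense in $\cK$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Suppose that $f_n\to f$ in $\cK$ and that $u_n\in\cS(f_n,\Omega)$
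satisfies $|I_{b,\Delta}(f_n,u_n)|\geq\varepsilon$. We may assume that $u_n$
and $\nabla u_n$ vanish at the center $x_0$ of $\Omega$. Then
$0\leq u_n\leq D^{f_n}(\cdot,x_0)$. Thus the convex functions $u_n$ are
uniformly bounded on $\Omega$, hence uniformly Lipschitz on every smaller
concentric ball. Since $\XX$ is separable, a subsequence converges pointwise
to some $u\in\cS(f,\Omega)$. As $u$ is G\^ateaux differentiable, convexity
yields $\partial_bu_n\to\partial_bu$ pointwise along this subsequence, and
boundedly on $\Delta$. Moreover, $f_n''\to f''$ uniformly on $\Delta$.
Therefore $|I_{b,\Delta}(f,u)|\geq\varepsilon$ and $f\notin\mathcal G$.

(ii): It is enough to approximate a convex function $f\in\cA$. The functions
\begin{equation}
\ell=\partial_bf,\quad w_1=\ell^2/2,\quad\text{and}\quad
w_2=\ell^2\,\partial_b\ell
\end{equation}
belong to $\cA$. Let $g$ be given by Lemma~\ref{l:dom} for $\{f,w_1,w_2\}$.
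Let $\sigma\in\left]0,1\right]$ and choose $M\in\RPP$ such that
\begin{equation}
\label{e:M}
(\forall\zeta\in\RR)\quad
|\zeta|+\zeta^2/2+\zeta^2/\sigma\leq2\sigma(1+M\zeta^4).
\end{equation}
Define $F=F_0+F_1$ on $\XX\times\RR$ by
\begin{equation}
F_0(x,\zeta)=f(x)+\zeta w_1(x)+\frac{\zeta^2}{2}w_2(x),\qquad
F_1(x,\zeta)=\sigma\big(g(x)+\zeta^2+M\zeta^4\big)^2.
\end{equation}

Let us check that $F$ is convex. Since $\partial_vw_1=\ell f''(b,v)$ and
$w_2=\ell^2f''[b]$, we have, for every $(v,\tau)\in\XX\times\RR$,
\begin{equation}
\label{e:F0}
F_0''[(v,\tau)]=f''[v+\tau\ell b]+\zeta w_1''[v]
+2\zeta\tau\,\partial_vw_2+\frac{\zeta^2}{2}w_2''[v].
\end{equation}
The first term is nonnegative, and
$|2\zeta\tau\,\partial_vw_2|\leq\sigma\tau^2+\zeta^2|\partial_vw_2|^2/\sigma$.
Hence \eqref{e:dom} and \eqref{e:M} give
\[
F_0''[(v,\tau)]\geq-2\sigma(1+M\zeta^4)g''[v]-\sigma\tau^2.
\]
On the other hand, since $g\geq1$,
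\[
F_1''[(v,\tau)]\geq2\sigma(g+\zeta^2+M\zeta^4)\big(g''[v]+2\tau^2\big)
\geq2\sigma(1+M\zeta^4)g''[v]+4\sigma\tau^2.
\]
Thus $F$ is convex. We also record that $M$ does not appear in the Hessian at
$\zeta=0$:
\begin{equation}
\label{e:jet}
F''(x,0)[(v,\tau)]=f''(x)[v+\tau\ell(x)b]+\sigma(g^2)''(x)[v]
+4\sigma g(x)\tau^2.
\end{equation}

Now let $Y$ be the linear span of $\Delta\cup\{b\}$, let $\mu\in\RPP$, and let
$e$ and $z$ be given by Lemma~\ref{l:null} with $G=g^2$. Set
\begin{equation}
\tilde f\colon\XX\to\RR\colon x\mapsto F(x,\pair{x}{z}).
\end{equation}
Then $\tilde f$ is a convex function in $\cA$ and $\tilde f=f+\sigma g^2$ on
$Y$. For fixed $\sigma$, $\tilde f$ is a polynomial in $z$ whose coefficients
are fixed elements of $\cA$. By Condition~\ref{cd:1}(i),
\begin{equation}
\label{e:close}
\tilde f\to f+\sigma g^2\;\;\text{in}\;\cE\quad\text{as}\quad\mu\downarrow0.
\end{equation}

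In the rest of the proof, $C$ stands for constants which depend only on $f$,
$g$, $b$, and $\Delta$. For $x\in\Delta$, set $a(x)=e-\ell(x)b$. Then
$\pair{x}{z}=0$ and $\pair{a(x)}{z}=1$. Since $f''\leq g''\leq(g^2)''$, we
deduce from \eqref{e:jet} and \eqref{e:null} that
\begin{align}
\label{e:small}
\tilde f''(x)[a(x)]
&=f''(x)[e]+\sigma(g^2)''(x)[e-\ell(x)b]+4\sigma g(x)\nonumber\\
&\leq\sigma+\sigma\big(2\sigma+2\ell(x)^2(g^2)''(x)[b]\big)+4\sigma g(x)
\leq C\sigma.
\end{align}
Furthermore, since $\tilde f=f+\sigma g^2$ on $Y$, we have along $\gamma$
\begin{equation}
\label{e:bdd}
\tilde f''[\gamma']\leq C,\quad\tilde f''[b]\leq C,\quad\text{and}\quad
|\partial_b\tilde f-\ell|\leq C\sigma.
\end{equation}
Let $u\in\cS(\tilde f,\Omega)$. The functions $\xi=\partial_eu\circ\gamma$ and
$\theta=\partial_bu\circ\gamma$ are Lipschitz continuous. At a point $t$ where
$\gamma$, $\xi$, and $\theta$ are differentiable, apply \eqref{e:cs} to
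$\tilde f$ with $v=\gamma'(t)$, first with the fixed vector $a=a(\gamma(t))$
and then with $a=b$. In view of \eqref{e:small} and \eqref{e:bdd},
\[
|\xi'(t)-\ell(\gamma(t))\theta'(t)|\leq C\sqrt\sigma
\quad\text{and}\quad|\theta'(t)|\leq C.
\]
Because $\gamma$ is closed, $\int_0^3\xi'=0$. Consequently,
\[
|I_{b,\Delta}(\tilde f,u)|
=\bigg|\int_0^3(\partial_b\tilde f\circ\gamma)\,\theta'\bigg|
\leq\bigg|\int_0^3\big((\ell\circ\gamma)\,\theta'-\xi'\big)\bigg|+C\sigma
\leq C\sqrt\sigma.
\]
Thus $\tilde f\in\mathcal G$ for small $\sigma$, regardless of $\mu$. Choosing
first $\sigma$ and then $\mu$, we conclude from \eqref{e:close} that $f$ is in
the closure of $\mathcal G$.
\end{proof}

\begin{remark}
The function $F_0$ is the second order Taylor polynomial in $\zeta$ of the
solution of the Hamilton--Jacobi equation
$\partial_\zeta S=(\partial_bS)^2/2$ with $S(\cdot,0)=f$. Hopf's classical
formula represents this solution as a jointly convex function which is affine
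along the characteristic directions $(-\ell(x)b,1)$. This is the origin of the
square in \eqref{e:F0}.
\end{remark}

\begin{proposition}
\label{p:generic}
Suppose that Condition~\ref{cd:1} holds. Then there exists a dense $G_\delta$
subset of $\cK$ whose elements are supercoercive Legendre functions that are
rigid on every nonempty open convex subset of $\XX$. If some convex function
in $\cA$ is uniformly convex on bounded sets, its elements can be required to
have this property as well.
\end{proposition}

\begin{proof}
The set $\cK$ is a closed convex cone in $\cE$, hence a Baire space. Let
$(z_i)_{i\in\NN}$ be a sequence in $\XX^*$ which separates the points of
$\XX$, let $h\in\cA$ be nonnegative, coercive, and convex, and let $Y_m$ be
the span of $\{b_0,\ldots,b_m\}$. For $i\in\NN$ and an integer $m\geq1$,
consider the following properties of $f\in\cK$.
\begin{itemize}
\item[(a)] The infimum of $f(x)+f(x')-2f((x+x')/2)$ over $\|x\|\leq m$,
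$\|x'\|\leq m$, and $|\pair{x-x'}{z_i}|\geq1/m$ is strictly positive.
\item[(b)] There exists $R>0$ such that $\inf_{\|x\|=R}f(x)>f(0)+mR$.
\item[(c)] $f''(x)$ is positive definite on $Y_m$ for every $x\in Y_m$ such
that $\|x\|\leq m$.
\end{itemize}
Each of them defines an open set by Condition~\ref{cd:1}(ii). These sets are
dense: add to $f$ a small multiple of $z_i^2$, of $h^2$, or of a finite sum of
squares of linear forms, respectively. Under the additional assumption, the
same applies to (a) with $\|x-x'\|\geq1/m$ in place of
$|\pair{x-x'}{z_i}|\geq1/m$. We intersect all these sets with those of
Proposition~\ref{p:key} for which $b$, the vertices of $\Delta$, and the
center of $\Omega$ are in $\XX_0$, and $\varepsilon$ and the radius of
$\Omega$ are rational. This gives a dense $G_\delta$ set. Let $f$ be one of
its elements.

By (a), $f$ is strictly convex. By (b), it is supercoercive, so that
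$\dom f^*=\XX^*$. Hence $f$ is Legendre.

Let $\Omega$ be one of the above balls, let $u\in\cS(f,\Omega)$, and let
$Y=Y_m$, where $m$ is so large that $\dim Y\geq2$ and
$\Omega\cap Y\neq\varnothing$. By continuity, $I_{b,\Delta}(f,u)=0$ for every
$b\in Y$ and every triangle $\Delta\subset\Omega\cap Y$. We identify $Y$ with
a Euclidean space and write $\nabla_Y$ for the gradients of restrictions to
$Y$. By Lemma~\ref{l:basic}(ii) and Rademacher's theorem, $\nabla_Yu$ is
differentiable at almost every $x\in\Omega\cap Y$. At such a point, let $J$ be
its Jacobian matrix and let $H$ be the Hessian matrix of $f|_Y$, which is
invertible by (c). For $b,v,w\in Y$, the triangle $\Delta_t$ with vertices
$x$, $x+tv$, and $x+tw$ satisfies
\[
0=I_{b,\Delta_t}(f,u)=\frac{t^2}{2}\Big(\pair{v}{J^\top b}\pair{w}{Hb}
-\pair{w}{J^\top b}\pair{v}{Hb}\Big)+o(t^2).
\]
Hence $J^\top b\in\RR Hb$ for every $b\in Y$. Every nonzero vector is thus an
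eigenvector of $H^{-1}J^\top$, and $J$ is a scalar multiple of $H$.

Since $\nabla_Yf$ is a local $C^1$ diffeomorphism,
$V=\nabla_Yu\circ(\nabla_Yf)^{-1}$ is Lipschitz continuous on small cubes, and
its Jacobian matrix is almost everywhere a multiple of the identity. On such a
cube, the component $V_i$ therefore depends only on the variable $y_i$, and
$V_i'(y_i)=V_j'(y_j)$ almost everywhere. As $\dim Y\geq2$, these derivatives
are equal to a common constant. Thus, near every point of $\Omega\cap Y$,
$u-cf$ is affine for some $c\in\RR$. By strict convexity, $c$ is unique, hence
locally constant. Therefore $u-cf$ is affine on $\Omega\cap Y_m$, with $c$
independent of $m$. By density and continuity, $u-cf$ is affine on $\Omega$.

Finally, every nonempty open convex set is connected and is a union of such
balls. The uniqueness of $c$ shows again that $f$ is rigid on it.
\end{proof}

We can now prove the main result.

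\begin{theorem}
\label{t:main}
Let $\XX$ be a separable reflexive real Banach space and let
$k\in\{2,3,\ldots,+\infty\}$. Then the following are equivalent:
\begin{enumerate}
\item There exists a rigid Legendre function $f\in\Gamma_0(\XX)$ of class
$C^k$ on $\idom f$.
\item $\XX$ has an equivalent norm of class $C^k$ and is not isomorphic to a
Hilbert space.
\end{enumerate}
In this case, every coercive convex $C^k$ function $h\colon\XX\to\RR$ which is
bounded on bounded sets is the limit, uniformly on bounded sets, of
real-valued supercoercive Legendre functions of class $C^k$ which are rigid on
every nonempty open convex subset of $\XX$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): By Proposition~\ref{p:hilbert}, $\XX$ is not isomorphic
to a Hilbert space. The construction of the norm does not use rigidity. Since
$\XX^*$ has a separable dual, the continuous convex function $f^*$ is
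Fr\'echet differentiable at some point $y_0\in\idom f^*$
\cite[Theorem~2.12]{Ph93}. Set $x_0=\nabla f^*(y_0)$ and take
$\varepsilon\in\RPP$ such that $\idom f$ contains the ball of center $x_0$ and
radius $3\varepsilon$. There exists $\delta\in\RPP$ such that
$D^{f^*}(y_0+z,y_0)\leq\varepsilon\delta$ whenever $\|z\|\leq\delta$. By
\eqref{e:dual}, $D^f(x_0+x,x_0)\geq\delta\|x\|-\varepsilon\delta$. Set
$g(x)=D^f(x_0+x,x_0)+D^f(x_0-x,x_0)$. Then
$B=\menge{x\in\XX}{g(x)\leq\varepsilon\delta}$ is a symmetric closed convex
neighborhood of $0$ contained in the closed ball of radius $2\varepsilon$. The
function $g$ is $C^k$ around $B$ and
$\pair{x}{\nabla g(x)}\geq g(x)=\varepsilon\delta$ on the boundary of $B$. By
the implicit function theorem, the gauge of $B$ is an equivalent norm of class
$C^k$.

(ii)$\Rightarrow$(i): A function $h$ as in the statement exists: compose the
$C^k$ norm with a nonconstant nondecreasing convex $C^\infty$ function which
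vanishes near $0$. It therefore suffices to prove the last assertion, and we
may assume that $h\geq0$. Let $\delta\in\RPP$, let $(b_j)_{j\in\NN}$ have
dense span and satisfy $\sum_j\|b_j\|\leq\delta$, and let $K$ be the compact
set of all sums $\sum_jt_jb_j$ with $|t_j|\leq1$. For integers $0\leq i\leq k$
and $n\geq1$, set
\[
O_{i,n}=\Big\{x\in\XX~\Big|~\|x\|<n\;\;\text{and}\;\;
\max_{0\leq l\leq i}\,\max_{v\in K}\|h^{(l)}(x+v)\|<n\Big\}.
\]
For each $i$, these open sets increase to $\XX$, and every bounded set is
contained in some $O_{0,n}$. Let $\cE$ be the space of $C^k$ functions $w$ for
which all the seminorms
\[
p_{i,n}(w)=\max_{0\leq l\leq i}\;\sup_{x\in O_{i,n}}\|w^{(l)}(x)\|
\]
are finite, with $\sup\varnothing=0$. This is a Fr\'echet space which
satisfies Condition~\ref{cd:1}(ii) and, by the Leibniz rule,
Condition~\ref{cd:1}(i).

For every sequence $\rho=(\rho_j)_{j\in\NN}$ of $C^\infty$ probability
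densities with compact support in $\left]-1,1\right[$, set
\begin{equation}
\label{e:avg}
h_\rho(x)=\int_{[-1,1]^\NN}h\Big(x+\sum_{j\in\NN}t_jb_j\Big)
\bigotimes_{j\in\NN}\rho_j(t_j)\,dt_j.
\end{equation}
This function is nonnegative, coercive, and convex. Since $K$ is compact, we
may differentiate under the integral sign. Hence $h_\rho$ is $C^k$ and
$p_{i,n}(h_\rho)\leq n$. Let $\cA$ be the algebra generated by the constants,
$\XX^*$, and all the functions $h_\rho$. Integration by parts shows that
$\partial_{b_j}h_\rho$ is obtained from \eqref{e:avg} by replacing $\rho_j$
with $-\rho_j'$. Let $\rho^-$ be an admissible density which is strictly
positive on the support of $\rho_j$. For large $c$, $\rho^+=\rho^--\rho_j'/c$
is admissible as well, and $-\rho_j'=c(\rho^+-\rho^-)$. Therefore
$\partial_{b_j}h_\rho\in\cA$, and Condition~\ref{cd:1}(iii) holds.

By Proposition~\ref{p:generic}, $h_\rho$ is a limit in $\cE$, hence uniformly
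on bounded sets, of functions with the required properties. Since $h$ is
Lipschitz continuous on bounded sets, $h_\rho\to h$ uniformly on bounded sets
as $\delta\downarrow0$. This completes the proof.
\end{proof}

\begin{corollary}
\label{c:Lp}
Let $p\in\left]2,+\infty\right[$ and let $\XX$ be $\ell^p(\NN)$ or
$L^p([0,1])$. Then there exists a supercoercive Legendre function
$f\colon\XX\to\RR$ which is uniformly convex on bounded sets, rigid on every
nonempty open convex set, and such that the following hold:
\begin{enumerate}
\item If $p$ is not an even integer, $f$ is of class $C^k$, where $k$ is the
largest integer strictly less than $p$.
\item If $p$ is an even integer, $f$ is real analytic, and its Taylor series
at $0$ converges to $f$ uniformly on bounded sets.
\end{enumerate}
\end{corollary}

\begin{proof}
The space $\XX$ is not isomorphic to a Hilbert space, and $h=\|\cdot\|^p$ is
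uniformly convex by Clarkson's inequality.

(i): The function $h$ is of class $C^k$ \cite[Chapter~V]{DGZ93}, and its
averages \eqref{e:avg} are uniformly convex. Apply
Proposition~\ref{p:generic} to the algebras constructed in the proof of
Theorem~\ref{t:main}.

(ii): Here $h$ is a continuous polynomial. Let $\cE$ be the space of sums
$w=\sum_jw_j$, where $w_j$ is a continuous $j$-homogeneous polynomial, such
that $\sum_jn^j\|w_j\|<+\infty$ for every integer $n\geq1$; here
$\|w_j\|=\sup_{\|x\|\leq1}|w_j(x)|$. These submultiplicative norms make $\cE$
a Fr\'echet algebra. By polarization, the symmetric $j$-linear form of $w_j$
has norm at most $\exp(j)\|w_j\|$. Hence convergence in $\cE$ implies uniform
convergence of every derivative on bounded sets. Let $\cA$ be generated by the
constants, $\XX^*$, and the translates of $h$. For all $b,v\in\XX$, Lagrange
interpolation of the polynomial $t\mapsto h(x+v+tb)$ expresses
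$\partial_bh(\cdot+v)$ as a linear combination of
$(h(\cdot+v+ib))_{0\leq i\leq p}$. Thus Condition~\ref{cd:1} holds for any
sequence $(b_j)_{j\in\NN}$ with dense span, and Proposition~\ref{p:generic}
applies.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item The order $k$ in Corollary~\ref{c:Lp}(i) is optimal, since these spaces
have no equivalent norm of class $C^{k+1}$ \cite[Chapter~V]{DGZ93}.
\item Unlike Theorem~\ref{t:all}, the implication (ii)$\Rightarrow$(i) in
Theorem~\ref{t:main} relies on separability. We do not know whether it holds
without this assumption.
\end{enumerate}
\end{remark}

\section{Applications}
\label{s:4}

\subsection{Variable Bregman algorithms}

We restrict ourselves to real-valued kernels. According to
\cite[Definition~2.4]{Ng16}, a sequence $(x_n)_{n\in\NN}$ is quasi-Bregman
monotone with respect to a nonempty set $C\subset\XX$ relative to
$(f_n)_{n\in\NN}$ if there exists $(\nu_n)_{n\in\NN}\in\ell_+^1(\NN)$ and, for
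every $x\in C$, there exists $(\varepsilon_n)_{n\in\NN}\in\ell_+^1(\NN)$ such
that
\begin{equation}
\label{e:qbm}
(\forall n\in\NN)\quad
D^{f_{n+1}}(x,x_{n+1})\leq(1+\nu_n)D^{f_n}(x,x_n)+\varepsilon_n.
\end{equation}
We denote by $\prox^f_\varphi x$ the set of minimizers of
$\varphi+D^f(\cdot,x)$, and by $P^f_Cx$ the set of minimizers of
$D^f(\cdot,x)$ over $C$. The next result applies in particular when $f_0=f$.

\begin{proposition}
\label{p:alg}
Let $\XX$ be a reflexive real Banach space, let $f\colon\XX\to\RR$ be a rigid
Legendre function, let $\alpha,\beta\in\RPP$, and let $(f_n)_{n\in\NN}$ be
real-valued G\^ateaux differentiable functions in $\Gamma_0(\XX)$ which
satisfy \eqref{e:chain}, $\beta f\succcurlyeq f_0$, and $(\forall n\in\NN)$
$f_n\succcurlyeq\alpha f$. Let $\varnothing\neq C\subset\XX$ and let
$\varphi\in\Gamma_0(\XX)$. Then the following hold:
\begin{enumerate}
\item There exists a sequence $(c_n)_{n\in\NN}$ in
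$\left[\alpha,+\infty\right[$ such that $\sum_n|c_{n+1}-c_n|<+\infty$ and
$(\forall n\in\NN)$ $D^{f_n}=c_nD^f$.
\item A sequence is quasi-Bregman monotone with respect to $C$ relative to
$(f_n)_{n\in\NN}$ if and only if it is so relative to the constant sequence
$(f)_{n\in\NN}$.
\item For every $n\in\NN$ and every $\gamma\in\RPP$,
$\prox^{f_n}_{\gamma\varphi}=\prox^f_{\gamma\varphi/c_n}$ and
$P_C^{f_n}=P_C^f$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Set $\tau=\beta\prod_n(1+\eta_n)<+\infty$. Then
$f_n/\tau\in\cS(f,\XX)$, so that $D^{f_n}=c_nD^f$ with
$\alpha\leq c_n\leq\tau$. By \eqref{e:chain},
$(c_{n+1}-c_n)_+\leq\tau\eta_n$. A bounded sequence whose positive increments
are summable has finite total variation.

(ii): Both $c_n/c_{n+1}$ and $c_{n+1}/c_n$ are at most
$1+|c_{n+1}-c_n|/\alpha$. Hence, when \eqref{e:qbm} is divided by $c_{n+1}$,
or its counterpart for $f$ is multiplied by $c_{n+1}$, the perturbation terms
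remain summable.

(iii): This is immediate from (i).
\end{proof}

\begin{remark}
Under the assumptions of Proposition~\ref{p:alg}, the variable Bregman
proximal point algorithm of \cite[Theorem~4.1]{Ng16} is the fixed distance
algorithm with other step sizes, and the variable periodic projection method
of \cite[Corollary~4.6]{Ng16} generates exactly the fixed distance iterates.
The usual assumptions on $f$ do not exclude this situation. For the kernels of
Corollary~\ref{c:Lp}, every $D^f(x,\cdot)$ is coercive because $f$ is
supercoercive \cite[Lemma~7.3]{BBC01}. Moreover,
$D^f(x,x')\geq f(x)+f(x')-2f((x+x')/2)$. Hence $D^f(x_n,x_n')\to0$ forces
$x_n-x_n'\to0$ for bounded sequences, which is \cite[Condition~2.11]{Ng16}.
\end{remark}

\subsection{Relative smoothness}

Bregman gradient methods replace the Lipschitz continuity of $\nabla\psi$ by
the convexity of $Lf-\psi$ for a convex objective $\psi$ \cite{BBT17,LFN18},
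or of $Lf\pm\psi$ for a nonconvex one \cite{BSTV18}. In a Hilbert space, the
proof of Proposition~\ref{p:hilbert} provides an infinite-dimensional space of
objectives with $Lf\pm\psi$ convex for some $L$, whatever the $C^2$ Legendre
function $f$. Elsewhere there may be only trivial ones, even locally.

\begin{corollary}
Let $\XX=L^4([0,1])$. Then there exists a real analytic supercoercive Legendre
function $f\colon\XX\to\RR$, uniformly convex on bounded sets, with the
following property. If $\Omega\subset\XX$ is an open ball, $L\in\RPP$, and
$\psi\colon\Omega\to\RR$ is a continuous function such that $Lf+\psi$ and
$Lf-\psi$ are convex on $\Omega$, then $\psi-cf$ is affine on $\Omega$ for
some $c\in\RR$.
\end{corollary}

\begin{proof}
Take $f$ from Corollary~\ref{c:Lp}(ii) and observe that
$(Lf+\psi)/(2L)\in\cS(f,\Omega)$.
\end{proof}

\end{document}
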